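# How Many Images Does 2DSVD Need? Optimal Surrogates for Two-Sided Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of images can be compressed as $A_i\approx LM_iR^T$, with common bases $L,R$ of $k$ and $s$ columns. We ask how many images are needed to reproduce the error of the whole set, within a factor $1\pm\varepsilon$, for every choice of $L$ and $R$. Treating the images as vectors gives bounds proportional to $ks$. We show that the worst-case answer is $\Theta((k+s)/\varepsilon)$ if images may be mixed, and $\Theta((k+s)/\varepsilon^2)$ if they must be selected and weighted. Both reductions run in polynomial time. In contrast, $\Omega(ks/\varepsilon)$ leading eigenimages can be necessary.

## 1 Introduction

For rank-$k$ approximation, a large set of vectors can be replaced by a small one. Building on Feldman, Schmidt and Sohler [10], Cohen *et al.* [5, Theorems 7 and 15] showed that the leading $\lceil k/\varepsilon\rceil$ scaled singular vectors reproduce the error of every rank-$k$ projection within a factor $1\pm\varepsilon$, up to a fixed additive constant. So does a weighted subset of $O(k/\varepsilon^2)$ of the vectors.

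Images and maps are often approximated as matrices. Yang *et al.* [16] project them from one side and Ye [17] from both. Ding and Ye [9] relate these methods through the covariance matrices of $A_1,\dots,A_n\in\mathbb R^{r\times c}$,

$$F=\sum_iA_iA_i^T,\qquad G=\sum_iA_i^TA_i, \tag{1.1}$$

with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\zeta_1\ge\zeta_2\ge\cdots$. Their two-dimensional singular value decomposition (2DSVD) uses the leading eigenvectors $U_k$ of $F$ and $V_s$ of $G$ as bases. For general orthonormal bases $L,R$, put $P=LL^T$ and $Q=RR^T$. The error with optimal cores, called $J_3$ in [9], is

$$J(P,Q)=\min_{\{M_i\}}\sum_i\|A_i-LM_iR^T\|^2=\sum_i\|A_i-PA_iQ\|^2. \tag{1.2}$$

This approach makes each image smaller. We ask how far the *number* of images can be reduced while the function $J$ is preserved.

The map $A\mapsto PAQ$ is a projection of rank $ks$. Hence [5] gives $\lceil ks/\varepsilon\rceil$ eigenimages, or $O(ks/\varepsilon^2)$ selected images. These are the best published bounds we know that are independent of $r,c,n$. Tucker sketches such as [14] aim at one good approximation and not at the whole objective. Lancien and Winter [12] approximate maps $X\mapsto\sum_iA_iXA_i^T$ with few terms, but their count grows with $r$ and $c$.

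In this paper, we replace $ks$ by $k+s$ in both bounds, with the same powers of $\varepsilon$ and no logarithmic factor, and we show that the results are optimal. Both constructions weigh an image against the row and column covariances separately.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $\|\cdot\|_2$ is the spectral norm, and projections are orthogonal. The letter $C$ denotes absolute constants. Running times count real arithmetic operations and eigendecompositions. The data need not be centered.

## 2 Surrogates and their properties

**Definition.** Fix $1\le k\le r$, $1\le s\le c$ and $0<\varepsilon<1$. A pair of projections $(P,Q)$ is *admissible* if their ranks are at most $k$ and $s$. Matrices $\tilde A_1,\dots,\tilde A_m\in\mathbb R^{r\times c}$, with error function $\tilde J$, form an *$\varepsilon$-surrogate* of $\{A_i\}$ if

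$$|\tilde J(P,Q)-J(P,Q)|\le\varepsilon J(P,Q)\quad\text{for all admissible }(P,Q). \tag{2.3}$$

A minimizer of $\tilde J$ then minimizes $J$ within a factor $(1+\varepsilon)/(1-\varepsilon)$. This remains true at all smaller ranks and under any constraint on the bases, including the constraint $L=R$ used in [9] for symmetric data.

Our results are as follows.

(S1) Every data set has a surrogate of $O((k+s)/\varepsilon)$ linear combinations of its images.

(S2) Every data set has a surrogate of $O((k+s)/\varepsilon^2)$ of its own images, rescaled.

(S3) Both orders are optimal, and eigenimages cannot achieve (S1).

(S4) The bound in (S1) extends to arrays of any fixed order, with the sum of the ranks in place of $k+s$.

These are proved in §3, §4, §5 and §6. We first collect the facts they share.

Write $S=I-P$ and $T=I-Q$. For the 2DSVD write $S_0=I-U_kU_k^T$ and $T_0=I-V_sV_s^T$. Let $a=\sum_{j>k}\lambda_j$ and $b=\sum_{j>s}\zeta_j$. Splitting a matrix into four blocks gives

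$$\|A-PAQ\|^2=\|SA\|^2+\|AT\|^2-\|SAT\|^2, \tag{2.4}$$

where $\|SAT\|^2=\langle SA,AT\rangle$. With the one-sided optimality of 2DSVD [9, Theorems 1 and 2], this yields

$$a\le \operatorname{Tr}SF\le J(P,Q),\qquad b\le\operatorname{Tr}TG\le J(P,Q). \tag{2.5}$$

Set $F_*=F+(a/k)I$ and $G_*=G+(b/s)I$. For $A$ in the span of the data, define its *score*

$$\tau(A)=\|F_*^{-1/2}A\|^2+\|AG_*^{-1/2}\|^2. \tag{2.6}$$

This is a two-sided version of the ridge leverage score of [6]. If $F_*$ or $G_*$ is singular we use the pseudoinverse. The identity $A=F_*^{1/2}F_*^{-1/2}A$ and its right-hand analogue still hold on the span. Put $d=2(k+s)$.

**Proposition 1.** Let $P$ have rank at most $k$, and let $t\ge\operatorname{Tr}SF$. The following statements hold, as do their analogues for $G$ and $T$.

(i) $\operatorname{Tr}F_*^{-1}F\le2k$. Consequently $\sum_i\tau(A_i)\le d$.

(ii) $\|SF_*^{1/2}\|_2^2\le2t$.

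(iii) $S=S_0+\Omega-\Omega'$ for projections $\Omega,\Omega'$ with $\operatorname{Tr}\Omega F_*\le2t$ and $\operatorname{Tr}\Omega'F_*\le2t$.

**Proof.** In (i), the first $k$ eigenvalues contribute at most $k$, and so do the others together. For (ii), $\|SF_*S\|_2\le\operatorname{Tr}SF+a/k\le2t$.

For (iii), let $\Pi$ project onto the sum of the ranges of $P$ and $U_k$. Take $\Omega=\Pi-P\preceq S$ and $\Omega'=\Pi-U_kU_k^T\preceq S_0$. Both have rank at most $k$, so both traces are at most $t+a\le 2t$. ∎

## 3 $\tilde A_j=\sum_i\theta_{ji}A_i$ Reduction

**Theorem 1.** Every data set has an $\varepsilon$-surrogate consisting of at most $C(k+s)/\varepsilon$ linear combinations of its images. The algorithm below finds one in polynomial time with probability at least $0.9$.

**Remark.** Mixing the $n$ images by an $n\times n$ orthogonal matrix changes none of $F$, $G$, $J$. We use this freedom to separate the images of high score from the rest.

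**Iterative Mixing Algorithm.** Repeat the following round until the number of images is small enough.

1. Add at most three zero images so that $n=4q$. Compute $\tau$ for the current images.
2. Form their Gram matrix in the inner product associated with $\tau$. Mix the images orthogonally to make this matrix diagonal, with nondecreasing diagonal.
3. Keep $A_{2q+1},\dots,A_{4q}$. Draw a uniformly random $2q\times q$ matrix $O$ with orthonormal columns. Replace $A_1,\dots,A_{2q}$ by the $q$ images $\sqrt2\sum_{i\le2q}O_{ij}A_i$.

We shall show that one round causes a relative error of order $d/n$.

### 3.1 The error of one round

After step 2, Proposition 1(i) gives

$$\tau\Big(\sum_{i\le2q}g_iA_i\Big)\le\eta\|g\|^2\quad(g\in\mathbb R^{2q}),\qquad\eta=\frac d{2q}. \tag{3.7}$$

Let $\mathcal M(X,Y)$ be the $2q\times2q$ matrix with entries $\langle A_i,XA_jY\rangle$. By Eq.(2.4), step 3 changes $J(P,Q)$ by

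$$\langle\Theta,\ \mathcal M(S,I)+\mathcal M(I,T)-\mathcal M(S,T)\rangle,\qquad\Theta=2OO^T-I. \tag{3.8}$$

If $J(P,Q)=0$, then $A=PAQ$ on the span of the data and there is no change. For symmetric $W$, define the seminorm

$$\delta(W)=\sup_{J(P,Q)>0}\frac{|\langle W,\ \mathcal M(S,I)+\mathcal M(I,T)-\mathcal M(S,T)\rangle|}{J(P,Q)}.$$

Suprema run over admissible pairs, and empty suprema are zero. The relative error of the round is $\delta(\Theta)$.

We bound $\delta$ first for a Gaussian matrix, using three standard facts.

(G1) If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X_u\le\mathbb E\sup Y_u$ (Sudakov–Fernique, see [15]). If some $X_u$ is identically zero, it follows that $\mathbb E\sup|X_u|\le2\,\mathbb E\sup Y_u$.

(G2) An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$ [4].

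(G3) A standard Gaussian $q\times q$ matrix has expected spectral norm at most $2\sqrt q$ [15].

Choose coordinates in which $F$ and $G$ are diagonal with decreasing diagonals. Put $h_j=(\lambda_j/(\lambda_j+a/k))^{1/2}$, with $h_j=0$ if $\lambda_j=0$. The $h_j$ are nonincreasing, and $\|h\|^2\le2k$. With $\circ$ the entrywise product, define

$$\phi(X)=\mu\circ(F_*^{1/2}XF_*^{1/2}),\qquad\mu_{jl}=\min(h_j,h_l).$$

Define $\psi$ from $G$ in the same way.

**Proposition 2.** For symmetric $X,Y$ and arbitrary projections $S,T$,

$$\|\mathcal M(X,T)\|\le\sqrt{2\eta}\,\|\phi(X)\|,\qquad\|\mathcal M(S,Y)\|\le\sqrt{2\eta}\,\|\psi(Y)\|.$$

**Proof.** Write $X=X_1+X_1^T$ with $X_1$ upper triangular. Then $\mathcal M(X,T)=\mathcal M(X_1,T)+\mathcal M(X_1,T)^T$, and

$$\mathcal M(X_1,T)_{ij}=\langle F_*^{-1/2}A_i,\ F_*^{1/2}X_1A_jT\rangle.$$

By Eq.(3.7), the map $g\mapsto\sum_{i\le 2q} g_iF_*^{-1/2}A_i$ has norm at most $\sqrt\eta$, and so does its adjoint. Hence

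$$\|\mathcal M(X_1,T)\|^2\le\eta\sum_{j\le n}\|F_*^{1/2}X_1A_j\|^2=\eta\|F_*^{1/2}X_1F^{1/2}\|^2.$$

Since $F^{1/2}=F_*^{1/2}\operatorname{diag}(h)$, the last matrix is the upper triangle of $\phi(X)$ with its diagonal halved. Its squared norm is at most $\|\phi(X)\|^2/2$. This proves the first inequality. Transposing the images gives the second. ∎

**Proposition 3.** Let $\mathcal X$ consist of $0$ and all $\phi(S)/t$, where $I-S$ is a projection of rank at most $k$, $t>0$ and $t\ge\operatorname{Tr}SF$. For a standard Gaussian $r\times r$ matrix $\Gamma$,

$$\mathbb E\sup_{X\in\mathcal X}\langle\Gamma,X\rangle\le9\sqrt{2k}.$$

The analogous bound for $\psi$ is $9\sqrt{2s}$.

**Proof.** Let $x,y$ lie in the unit ball. From $xx^T-yy^T=(x-y)x^T+y(x-y)^T$ and the definition of $\mu$,

$$\|\mu\circ(xx^T-yy^T)\|\le2\|h\circ(x-y)\|.$$

With $g$ a standard Gaussian vector, (G1) gives, for either sign,

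$$\mathbb E\sup_{\|x\|\le1}\langle\pm\Gamma,\mu\circ xx^T\rangle\le2\,\mathbb E\|h\circ g\|\le2\sqrt{2k}.$$

Now use Proposition 1(iii). The matrix $F_*^{1/2}\Omega F_*^{1/2}/(2t)$ is positive semidefinite with trace at most 1, so it is a convex combination of matrices $xx^T$ with $\|x\|\le1$. The same holds for $\Omega'$. These two terms contribute at most $8\sqrt{2k}$.

Finally, $\|\phi(S_0)\|^2=\sum_{j>k}\lambda_j(\lambda_j+a/k)\le2a^2$ and $t\ge a$. So the term $\phi(S_0)/t$ contributes at most $\sqrt2$. ∎

**Proposition 4.** Let $W$ be the symmetric part of a standard Gaussian $2q\times2q$ matrix. Then $\mathbb E\,\delta(W)\le C\sqrt{\eta d}$.

**Proof.** For symmetric $M$, the variance of $\langle W,M\rangle$ is $\|M\|^2$. Since $\mathcal M(S,I)/J=\mathcal M(S/J,I)$, Propositions 2 and 3 and (G1) bound the contribution of this term by $C\sqrt{\eta k}$. Likewise $\mathcal M(I,T)$ contributes at most $C\sqrt{\eta s}$.

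The third term is bilinear, and we treat it one scale at a time. Let $t$ run over the numbers $2^j\ge\max(a,b)$, $j\in\mathbb Z$, and put

$$\xi_t=\frac1t\sup_{J(P,Q)\le t}|\langle W,\mathcal M(S,T)\rangle|.$$

By Eq.(2.5), the third term contributes at most $2\,\mathbb E\sup_t\xi_t$.

*Means.* We have $\mathcal M(S,T)-\mathcal M(S',T')=\mathcal M(S-S',T)+\mathcal M(S',T-T')$. Proposition 2 gives

$$\|\mathcal M(S,T)-\mathcal M(S',T')\|^2\le4\eta\big(\|\phi(S-S')\|^2+\|\psi(T-T')\|^2\big).$$

Adjoin the index $(S,T)=(0,0)$. Compare, by (G1), with the process $2\sqrt\eta\,(\langle\Gamma,\phi(S)\rangle+\langle\Gamma',\psi(T)\rangle)$, where $\Gamma,\Gamma'$ are independent standard Gaussian matrices. Proposition 3 yields

$$\mathbb E\,\xi_t\le C\sqrt{\eta d}\quad\text{for every }t. \tag{3.9}$$

*Variances.* The number of scales is unbounded, but the variances are summable. Suppose $J(P,Q)\le t$. The matrix $\mathcal M(S,T)$ is the Gram matrix of the $SA_iT$, $i\le 2q$. By Proposition 1(ii) and Eq.(3.7), its spectral norm is at most $2t\eta$.

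To bound its trace, put $F_t=I+F/t$ and $G_t=I+G/t$. By Eq.(2.5), $\|SF_t^{1/2}\|_2^2\le2$ and $\|G_t^{1/2}T\|_2^2\le2$. Therefore

$$\begin{aligned}\sum_{i\le n}\|SA_iT\|^2&\le4\sum_i\|F_t^{-1/2}A_iG_t^{-1/2}\|^2=4\sum_i\langle F_t^{-1}A_i,A_iG_t^{-1}\rangle\\&\le2\operatorname{Tr}FF_t^{-2}+2\operatorname{Tr}GG_t^{-2}=2t\,\omega_t,\end{aligned} \tag{3.10}$$

where

$$\omega_t=\sum_j\frac{t\lambda_j}{(t+\lambda_j)^2}+\sum_j\frac{t\zeta_j}{(t+\zeta_j)^2}.$$

Multiplying the norm and trace bounds gives $\|\mathcal M(S,T)/t\|^2\le4\eta\omega_t$. By (G2), $\operatorname{Var}\xi_t\le4\eta\omega_t$.

A positive eigenvalue $\lambda_j$ contributes at most $\min(\lambda_j/t,t/\lambda_j)$ to $\omega_t$, and hence at most 4 to $\sum_t\omega_t$. Use this for $j\le k$. The eigenvalues with $j>k$ together contribute at most $\sum_ta/t\le2$. The same applies to $G$, so $\sum_t\omega_t\le4(k+s)+4\le3d$. With Eq.(3.9),

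$$\mathbb E\sup_t\xi_t\le\sup_t\mathbb E\,\xi_t+\Big(\sum_t\operatorname{Var}\xi_t\Big)^{1/2}\le C\sqrt{\eta d}.\qquad∎$$

### 3.2 Proof of Theorem 1

The law of $W$ is invariant under orthogonal conjugation. We may therefore realize $OO^T$ as the projection onto its $q$ leading eigenvectors. The same invariance, together with $\mathbb E\operatorname{Tr}W=0$, gives

$$\mathbb E[W\mid\Theta]=\gamma\,\Theta,$$

where $q\gamma$ is the expected sum of the $q$ largest eigenvalues of $W$.

To bound $\gamma$ from below, let $W_{12}$ be the off-diagonal $q\times q$ block of $W$. Its entries are independent $N(0,1/2)$ variables. Let $O_1$ be its orthogonal polar factor, and test $W$ against the rank-$q$ projection $\frac12\begin{pmatrix}I&O_1\\O_1^T&I\end{pmatrix}$. With $\|\cdot\|_1$ the sum of the singular values, we get

$$q\gamma\ge\mathbb E\|W_{12}\|_1\ge\frac{(\mathbb E\|W_{12}\|)^2}{\mathbb E\|W_{12}\|_2}\ge\frac{q^{3/2}}C.$$

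The second step uses $\|X\|^2\le\|X\|_1\|X\|_2$ and the Cauchy–Schwarz inequality. The third uses (G3). Jensen's inequality and Proposition 4 now give

$$\mathbb E\,\delta(\Theta)\le\gamma^{-1}\mathbb E\,\delta(W)\le Cd/n. \tag{3.11}$$

Stop the algorithm when at most $m$ images remain, where $m\ge18$. Each round replaces $n$ by $3\lceil n/4\rceil\le7n/8$. Eq.(3.11) holds conditionally on the earlier rounds, so the relative errors $\delta_1,\delta_2,\dots$ satisfy $\mathbb E\sum_j\delta_j\le8Cd/m$.

Take $m$ to be a large enough multiple of $d/\varepsilon$. By Markov's inequality, $\sum_j\delta_j\le\varepsilon/2$ with probability at least $0.9$. In that event $\prod_j(1+\delta_j)\le1+\varepsilon$ and $\prod_j(1-\delta_j)\ge1-\varepsilon$, which proves Eq.(2.3). ∎

## 4 $\tilde A_i=\sqrt{w_i}\,A_i$ Reduction

**Theorem 2.** For every data set there are weights $w_i\ge0$, at most $C(k+s)/\varepsilon^2$ of them nonzero, such that $\{\sqrt{w_i}A_i\}$ is an $\varepsilon$-surrogate. They can be found in deterministic polynomial time.

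**Remark.** Selection preserves properties such as nonnegativity and sparsity, which mixing can destroy. When every image has one nonzero pixel and $P,Q$ are coordinate projections, Eq.(2.3) resembles the additive graph sparsification of [1].

The proof needs a sparsification theorem for matrices of high rank. The theorem of Batson, Spielman and Srivastava [3] and its extension to arbitrary rank [8] depend on the dimension. The version in [7] depends on a trace. Sampling by spectral norms loses a logarithm of the dimension (see [2]), and the signing theorem of [11] has a logarithmic dependence on the rank. We show that the sum of the *Frobenius* norms suffices. The proof follows the barrier method of [3], with a potential that vanishes to second order at the origin.

**Proposition 5.** Let $Z_i,E_i$ be symmetric matrices and $d\ge1$. Suppose that

$$-E_i\preceq Z_i\preceq E_i,\qquad\sum_iE_i\preceq I,\qquad\max(\|Z_i\|,\|E_i\|_2)\le\tau_i,\qquad\sum_i\tau_i\le d.$$

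For $0<\varepsilon<1$, a deterministic polynomial-time algorithm finds $w_i\ge0$, at most $\lceil192d/\varepsilon^2\rceil$ of them nonzero, with $\|\sum_i(w_i-1)Z_i\|_2\le\varepsilon$.

**Proof.** Discard the indices with $\tau_i=0$. Put

$$Z=\sum_iZ_i,\qquad\alpha=\frac\varepsilon{96d},\qquad\beta=48\alpha^2d=\frac{\varepsilon^2}{192d}.$$

For symmetric $X$ with $\|X\|_2<1$, define

$$\Phi(X)=\operatorname{Tr}X^2(I-X^2)^{-1}=\tfrac12\operatorname{Tr}\big[(I-X)^{-1}+(I+X)^{-1}-2I\big].$$

Suppose $\Phi(X)\le d$. One step of the algorithm shrinks $X$ and then adds a term.

*Shrinking.* Put $Y=(1-\beta)X$, $N=Y^2(I-Y^2)^{-1}$, $D=I+N$ and $\Psi=\operatorname{Tr}ND$. The function $f(y)=y^2/(1-y^2)$ is convex on $(-1,1)$, and $yf'(y)=2f(y)(1+f(y))$. Applying this to each eigenvalue gives

$$\Phi(Y)\le\Phi(X)-2\beta\Psi. \tag{4.12}$$

*Adding.* Let $\rho_i=\tau_i+\operatorname{Tr}NE_i$ and $\rho=\sum_i\rho_i$. Then $\rho\le2d$ and $\|E_i^{1/2}DE_i^{1/2}\|_2\le\rho_i$. We can write $Z_i=E_i^{1/2}K_iE_i^{1/2}$ with $K_i$ a symmetric contraction, so

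$$Z_iDZ_i\preceq\rho_iE_i. \tag{4.13}$$

Choose $i$ with probability $p_i=\rho_i/\rho$, and put $\Delta=\alpha(Z_i/p_i-Z)$. Then $\mathbb E\Delta=0$.

Let $\mathcal R$ be either of $(I\mp Y)^{-1}=(I\pm Y)D$. All these matrices commute, so

$$\mathcal R\preceq2D,\qquad\mathcal R^2\preceq4D^2\preceq4(I+2ND).$$

The first bound gives $\|\mathcal R^{1/2}Z_i\mathcal R^{1/2}\|_2\le\|E_i^{1/2}\mathcal RE_i^{1/2}\|_2\le2\rho_i$. Hence $\|\mathcal R^{1/2}\Delta\mathcal R^{1/2}\|_2\le4\alpha\rho\le1/2$. Since this holds for both signs, $\|Y+\Delta\|_2<1$.

For $|v|\le1/2$ we have $(1-v)^{-1}\le1+v+2v^2$. Bounding a variance by a second moment, we obtain

$$\mathbb E\operatorname{Tr}(I\mp(Y+\Delta))^{-1}-\operatorname{Tr}\mathcal R\le2\,\mathbb E\|\mathcal R\Delta\mathcal R^{1/2}\|^2\le2\alpha^2\sum_i\frac{\operatorname{Tr}\mathcal R^2Z_i\mathcal RZ_i}{p_i}.$$

Next, $N\preceq ND$ and $I\preceq D$ imply $\operatorname{Tr}NZ_i^2\le\operatorname{Tr}NDZ_iDZ_i$. With Eq.(4.13),

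$$\begin{aligned}\operatorname{Tr}\mathcal R^2Z_i\mathcal RZ_i&\le8\operatorname{Tr}(I+2ND)Z_iDZ_i\\&\le8\big(\|Z_i\|^2+3\operatorname{Tr}NDZ_iDZ_i\big)\le8\rho_i\big(\tau_i+3\operatorname{Tr}NDE_i\big).\end{aligned}$$

Sum over $i$, average over the two signs, and use Eq.(4.12):

$$\mathbb E\,\Phi(Y+\Delta)\le\Phi(Y)+32\alpha^2d(d+3\Psi)\le\Phi(X)+\tfrac23\beta d.$$

The algorithm tries every $i$ and replaces $X$ by the matrix $Y+\Delta$ of least potential.

Start from $X=0$ and take $m=\lceil1/\beta\rceil$ steps. The potential stays at most $\frac23(1+\beta)d\le d$, so every step is valid. The final matrix has spectral norm below 1. It has the form $\gamma(\sum_iw_iZ_i-Z)$, where at most $m$ of the $w_i\ge0$ are nonzero and

$$\gamma=\frac\alpha\beta\big(1-(1-\beta)^m\big)\ge\frac\alpha{2\beta}=\frac1\varepsilon.\qquad∎$$

**Proof of Theorem 2.** We write the error of each image as a quadratic form in the displacement from the 2DSVD. Put $B_i=F_*^{-1/2}A_i$, $B_i'=A_iG_*^{-1/2}$ and $\tau_i=\tau(A_i)$. Then $\sum_iB_iB_i^T\preceq I$ and $\sum_iB_i'^TB_i'\preceq I$. Define

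$$S_1=S_0F_*^{1/2}/\sqrt{2a},\qquad T_1=G_*^{1/2}T_0/\sqrt{2b}.$$

If a denominator vanishes, so does the numerator, and we take the quotient to be zero. Proposition 1(ii) with $t=a$ gives $\|S_1\|_2\le1$. Also $\sum_i\|S_1B_i\|^2\le1/2$. The corresponding bounds hold for $T_1$.

Consider vectors $z=(x,X,y,Y)$ in the Euclidean space $\mathbb R\times\mathbb R^{r\times r}\times\mathbb R\times\mathbb R^{c\times c}$. Put $u_i=(xS_1+X)B_i$ and $v_i=B_i'(yT_1+Y)$. Define positive semidefinite matrices $H_i,D_i$ by

$$z^TH_iz=\|u_i\|^2+\|v_i\|^2-\langle u_i,v_i\rangle,\qquad z^TD_iz=\|XB_i\|^2+\|B_i'Y\|^2.$$

We have $z^TH_iz\le\frac32(\|u_i\|^2+\|v_i\|^2)$ and $\|u_i\|^2\le2x^2\|S_1B_i\|^2+2\|XB_i\|^2$, and similarly for $v_i$. Therefore

$$\|H_i\|_2\le3\tau_i,\qquad\sum_iH_i\preceq3I,\qquad\|D_i\|_2\le\tau_i,\qquad\sum_iD_i\preceq I.$$

The matrix $D_i$ is a direct sum of $r$ copies of $B_iB_i^T$ and $c$ copies of $B_i'^TB_i'$. Subtracting it from $H_i$ leaves a matrix of small Frobenius norm. Indeed, on the coordinates $(X,Y)$ the form of $H_i-D_i$ is $-\langle XB_i,B_i'Y\rangle$. Its coefficients are, up to sign, the products of one entry of $B_i$ and one of $B_i'$, each occurring once. So this block has squared Frobenius norm $\frac12\|B_i\|^2\|B_i'\|^2\le\tau_i^2/8$. The remaining entries lie in two rows and two columns of $H_i$, each of length at most $3\tau_i$. Hence $\|H_i-D_i\|^2\le37\tau_i^2$.

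It follows that the matrices

$$Z_i=\tfrac17\big[(H_i-D_i)\oplus B_iB_i^T\oplus B_i'^TB_i'\big],\qquad E_i=\tfrac17\big[(H_i+D_i)\oplus B_iB_i^T\oplus B_i'^TB_i'\big]$$

satisfy the hypotheses of Proposition 5. Apply it with accuracy $\varepsilon/280$. The first block gives $\|\sum_i(w_i-1)(H_i-D_i)\|_2\le\varepsilon/40$. The other two give $\|\sum_i(w_i-1)D_i\|_2\le\varepsilon/40$. Thus

$$\Big\|\sum_i(w_i-1)H_i\Big\|_2\le\varepsilon/20. \tag{4.14}$$

Given an admissible pair, let $t=J(P,Q)$ and take

$$z=\big(\sqrt{2a},\ (S-S_0)F_*^{1/2},\ \sqrt{2b},\ G_*^{1/2}(T-T_0)\big).$$

Then $u_i=SA_i$ and $v_i=A_iT$, so $z^TH_iz=\|A_i-PA_iQ\|^2$ by Eq.(2.4). By Proposition 1(iii), each matrix component of $z$ has squared norm at most $8t$. Hence $\|z\|^2\le20t$, and Eq.(4.14) gives Eq.(2.3). ∎

## 5 Lower bounds

**Theorem 3.** Let $\varepsilon\le1/16$ and $\kappa=\max(k,s)$.

(A) There is a data set for which every $\varepsilon$-surrogate, even one made of arbitrary matrices, has at least $\kappa/(4\varepsilon)$ members.

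(B) There is a data set for which every $\varepsilon$-surrogate of the form $\{\sqrt{w_i}A_i\}$ has at least $\kappa/(200\varepsilon^2)$ nonzero members.

**Remark.** The examples use images with one nonzero column, so the obstruction is essentially one about vectors. Theorems 1 and 2 show that the second side adds only a constant factor to it.

**Proof.** By transposition we may assume $\kappa=k$. For two admissible pairs $\pi,\pi'$, Eq.(2.3) implies

$$\big|[\tilde J(\pi)-\tilde J(\pi')]-[J(\pi)-J(\pi')]\big|\le\varepsilon\,[J(\pi)+J(\pi')]. \tag{5.15}$$

We use only this inequality, and only at ranks exactly $(k,s)$. So the bounds also hold when an additive constant is allowed, as in [5]. Let $f_1,f_2,\dots$ be the standard basis of $\mathbb R^c$.

(A) Let $r$ be the largest integer less than $k/(2\varepsilon)$, let $c=s+1$, and take $A_i=e_if_1^T$ for $i\le r$. For $l=1,2$, let $Q_l$ project onto the span of $f_l,f_3,\dots,f_{s+1}$. For every $P$ of rank $k$, we have $J(P,Q_1)=r-k$ and $J(P,Q_2)=r$.

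Suppose a surrogate has $m\le r-k$ members. Choose $P$ of rank $k$ with $P\tilde A_jf_1=0$ for all $j$. Then $\tilde J(P,Q_1)\ge\tilde J(P,Q_2)$, and Eq.(5.15) gives $k\le2\varepsilon r$, a contradiction. So $m\ge r-k+1\ge k/(4\varepsilon)$.

(B) Let $c=s$ and $Q=I$, and fix an integer $\nu\ge4/\varepsilon^2$. Take orthonormal vectors $e_l',e_{l,0},\dots,e_{l,\nu}$ for $l\le k$. The data are $k$ groups of images

$$A_{l,i}=(e_{l,0}+e_{l,i})f_1^T,\qquad1\le i\le\nu.$$

Since $J\le2k\nu$, the right side of Eq.(5.15) is at most $4\varepsilon k\nu$.

Let group $l$ have $m_l$ selected images of total weight $W_l$, and put $m=\sum_lm_l$. Call a group *light* if $W_l<\nu/2$, and *heavy* otherwise. Start with the projection onto the span of the $e_l'$, and replace $e_l'$ by $e_{l,0}$ in every light group. Each replacement lowers $J$ by $\nu$ and $\tilde J$ by less than $\nu/2$. So there are at most $8\varepsilon k\le k/2$ light groups.

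For a heavy group, let $y_l$ be $m_l^{-1/2}$ times the sum of its selected $e_{l,i}$. Let $P_\pm$ project onto the span of the vectors $(e_{l,0}\pm y_l)/\sqrt2$ for heavy $l$ and $e_l'$ for light $l$. With sums over the heavy groups,

$$J(P_-,I)-J(P_+,I)=2\sum\sqrt{m_l}\le2k\sqrt\nu\le\varepsilon k\nu,$$

$$\tilde J(P_-,I)-\tilde J(P_+,I)=2\sum\frac{W_l}{\sqrt{m_l}}\ge\frac{\nu(k/2)^{3/2}}{\sqrt m}.$$

The last step is Jensen's inequality. Now Eq.(5.15) gives $(k/2)^{3/2}/\sqrt m\le5\varepsilon k$, which is (B). ∎

### 5.1 Comparison with eigenimages

The *eigenimages* are the left singular vectors of the $rc\times n$ matrix of vectorized images, reshaped as $r\times c$ matrices. For them the product $ks$ cannot be avoided.

**Proposition 6.** Let $\varepsilon\le1/16$ and $m<ks/(5\varepsilon)$. There is a data set whose $m$ leading eigenimages, however rescaled, do not form an $\varepsilon$-surrogate.

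**Proof.** Let $r=2k+m$ and $c=2s+m$. Take the $ks$ images $e_if_j^T$ with $i\le k$, $j\le s$, and the $m$ images $\sqrt2\,e_{k+l}f_{s+l}^T$ with $l\le m$. The $m$ leading eigenimages lie in the span of the second family. So $\tilde J$ has the same value at the coordinate projections onto the top left and the bottom right $k\times s$ blocks. The true errors there are $2m$ and $2m+ks$. Eq.(5.15) would give $ks\le\varepsilon(4m+ks)$, and hence $m\ge ks/(5\varepsilon)$. ∎

## 6 Reduction for $p$-way arrays

Now let the $A_i$ be $p$-way arrays, such as volumes or video clips. Let $P_l$ be a projection of rank at most $k_l$ acting on mode $l$, and put $J=\sum_i\|A_i-P_1\cdots P_pA_i\|^2$. Surrogates are defined as before. Vectorization gives the bound $\lceil k_1\cdots k_p/\varepsilon\rceil$.

**Theorem 4.** Every set of $p$-way arrays has an $\varepsilon$-surrogate of at most $Cp(k_1+\cdots+k_p)/\varepsilon$ linear combinations. The Iterative Mixing Algorithm finds one with probability at least $0.9$.

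**Proof.** Form the covariance matrix, its tail sum and the map $\phi_l$ from the unfolding along each mode $l$. Let $\tau$ be the sum of the $p$ one-sided scores, and put $d=2\sum_lk_l$. Eq.(2.5) and Propositions 1–3 apply to the left side of each unfolding.

For an operator $X$ on arrays, let $\mathcal M(X)$ have entries $\langle A_i,XA_j\rangle$, $i,j\le2q$. With $S_l=I-P_l$, define $N$ by

$$I-P_1\cdots P_p=\sum_lS_l-N.$$

We repeat the proof of Proposition 4, with $\mathcal M(N)$ in place of $\mathcal M(S,T)$ and with $t$ at least the largest tail sum. The terms $\mathcal M(S_l)$ contribute at most $C\sqrt\eta\sum_l\sqrt{k_l}$.

Changing one $S_l$ to $S_l'$ changes $N$ by $(S_l'-S_l)(I-\prod_{j\ne l}P_j)$. The second factor is a projection on the other modes. Changing the modes one at a time, Proposition 2 gives

$$\|\mathcal M(N)-\mathcal M(N')\|^2\le2p\eta\sum_l\|\phi_l(S_l-S_l')\|^2.$$

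So $\mathbb E\,\xi_t\le C\sqrt{p\eta}\sum_l\sqrt{k_l}\le Cp\sqrt{\eta d}$.

The $S_l$ commute. On a joint eigenspace where exactly $u$ of them equal 1, the operator $N$ equals $\max(u-1,0)$. Hence

$$0\preceq N\preceq\sum_lS_l,\qquad N\preceq\sum_{j<l}S_jS_l.$$

When $J\le t$, the first relation gives $\|\mathcal M(N)\|_2\le2t\eta$. The second, with Eq.(3.10) for each pair of modes, gives $\operatorname{Tr}\mathcal M(N)\le2(p-1)t\omega_t$, where $\omega_t$ now sums over all modes. As before $\sum_t\omega_t\le3d$, so $\sum_t\operatorname{Var}\xi_t\le12p\eta d$.

Thus $\mathbb E\,\delta(W)\le Cp\sqrt{\eta d}$, and §3.2 applies with the extra factor $p$. ∎

## 7 Summary

We have determined, up to absolute constants, how many images are needed to represent the error function of the $LM_iR^T$ approximation.

| Surrogate | Bound from vectorization [5] | Worst-case size |
|---|---|---|
| Leading eigenimages and an additive constant | $O(ks/\varepsilon)$ | $\Theta(ks/\varepsilon)$ |
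| Linear combinations of the images | $O(ks/\varepsilon)$ | $\Theta((k+s)/\varepsilon)$ |
| Weighted subset of the images | $O(ks/\varepsilon^2)$ | $\Theta((k+s)/\varepsilon^2)$ |

The two new reductions need no additive constant, and both are guided by the covariance matrices of 2DSVD. The gain over vectorization is a factor of order $\min(k,s)$. It is an asymptotic gain: our constants are large, and we have not tested the algorithms on image data.
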